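# Self-Calibrating E-Value Thresholds with Applications to Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential e-value tests reject when the accumulated evidence reaches $1/\alpha$. This threshold is conservative because the evidence overshoots it, and existing ways of lowering it require information about the null law. We show that for i.i.d. data this information can be learned from the path under test. For an arbitrary null hypothesis and betting strategy, we construct a nonrandomized, data-driven threshold that never exceeds $1/\alpha$ and has type-I error at most $\alpha$ in finite samples. If the bets are fair and stabilize at a regular limit, the error is $(1-o(1))\alpha$ as $\alpha\to0$, although the null law is unknown. This covers products of i.i.d. e-values and the universal portfolio test of a mean, whose usual thresholds are therefore inadmissible. For likelihood ratios, one model-free rule matches the optimal power-one test to within $o(1)$ expected observations. The main tool is a lower bound on overshoot that holds for every increment law and every boundary.

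## 1 Introduction

An e-value is a nonnegative statistic with null expectation at most one (Vovk and Wang, 2021). A running product of e-values is the wealth of a gambler who bets against the null. By Ville's inequality, this wealth reaches $1/\alpha$ with probability at most $\alpha$ (Ville, 1939). The guarantee needs almost no knowledge of the null law, which makes it the basis of much of anytime-valid inference (Ramdas et al., 2023).

The cost is that part of the error budget goes unused. Blier-Wong and Wang (2024) and Shen et al. (2026) recover some of it for a single e-value by restricting its null density. For sequential tests, Shen et al. leave the boundary at $1/\alpha$. They also need a known Lipschitz constant, and they pose its data-driven calibration as future work. These two limitations lead to a more basic question.

> *Can a sequential test learn its correct threshold from its own data, without losing validity and without ever rejecting later than Ville's test?*

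There are two obstacles. First, the relevant null probabilities are of order $\alpha$, yet the test sees only one path, of length about $\log(1/\alpha)$. Second, Ville's inequality is an equality for some i.i.d. laws. A threshold that never exceeds $1/\alpha$ therefore cannot set aside any fixed part of $\alpha$ for estimation error.

We answer the question affirmatively. Our results are as follows.

- We prove a lower bound on overshoot that is uniform in the boundary. It yields a closed-form improvement of Ville's test for all i.i.d. e-values and all $\alpha$ (Lemma 3.1, Theorem 3.2).
- For general betting strategies, we construct a valid threshold that never exceeds $1/\alpha$ and has asymptotically exact size under every regular null law (Theorems 3.3 and 3.4).
- For a fixed bet, the learned threshold matches the one chosen with full knowledge of the null. This holds as $\alpha\to0$, and also at fixed $\alpha$ for small bets (Theorems 4.1 and 4.2).
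- We make the universal portfolio test asymptotically exact under every nondegenerate mean-one law with a finite $x\log x$ moment (Theorem 4.3).
- We show that such results fail for conditional e-values, and that asymptotic exactness fails even under independence alone (Proposition 3.5).

### 1.1 Related work

The closest work is Fischer and Ramdas (2024), who improve Ville's test pathwise by boosting each factor to avoid overshoot. Their boost is computed from the conditional null law of the factor, or from a least favorable law. Ding et al. (2026) calibrate finite-horizon boundaries from independent null trajectories. De la Peña et al. (2026) derive an exact Ville identity and use it to compute or simulate lower constant thresholds. They note that the gain may disappear under a least favorable null, as it does for the class of all i.i.d. e-values. Our rule uses neither the null law nor samples from it. Ramdas and Manole (2026) obtain a different improvement by randomizing at a terminal time.

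The limiting constants below are classical (Siegmund, 1979, 1985; Woodroofe, 1982). Lorden (1970) bounds overshoot from above, uniformly in the boundary, and Lemma 3.1 is a bound in the opposite direction. In known parametric models, Lorden and Pollak (2005) study plug-in likelihood ratios under the measure that those ratios induce, and estimate the overshoot constant by simulation. We use the same change of measure. We also borrow the idea of a confidence set for a nuisance parameter (Berger and Boos, 1994), and that of changing a test midway while preserving its conditional error (Müller and Schäfer, 2001). The new step is to pay for failure of the confidence set out of the overshoot itself.

Clerico (2024) shows that coin betting gives a complete class of e-processes for conditional means, but not for i.i.d. data. Orabona (2026) uses independence to build exact fixed-sample tests of a bounded mean.

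## 2 Problem Setup

Under the null, $X_1,X_2,\dots$ are i.i.d. with an unknown law $P$ in a given class $\mathcal P$. Let $(\mathcal F_n)$ be their filtration. A *bet* is a measurable function $\phi\ge0$ with $\int\phi\,dP\le1$ for all $P\in\mathcal P$. A *strategy* chooses a bet $\phi_t$ measurably from $X_1,\dots,X_{t-1}$. For $\alpha\in(0,1)$, write

$$M_n=\prod_{t\le n}\phi_t(X_t),\qquad Z_n=\log M_n,\qquad b=\log(1/\alpha),\qquad \tau_V=\inf\{n:Z_n\ge b\}.$$

Products of i.i.d. e-values are the case where $\phi_t(x)=x$ and $\mathcal P$ consists of all laws on $[0,\infty)$ with mean at most one.

For each $P$, the *implied alternative* $Q=Q_P$ draws $X_t$ from $\phi_t(x)P(dx)$ given the past (Shafer, 2021). Any missing mass kills the process, and stopping times that have not yet occurred are then infinite. For a stopping time $\tau$ with $M_\tau>0$ on $\{\tau<\infty\}$,

$$P(\tau<\infty)=\mathbb E_Q[M_\tau^{-1};\ \tau<\infty].\tag{1}$$

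Call two bets *$\delta$-close* if $e^{-\delta}\phi\le\phi'\le e^{\delta}\phi$ everywhere. To learn about future increments from past ones, we need the strategy to settle down.

**Definition 2.1 (Stability certificate).** A certificate at time $s$ consists of an $\mathcal F_s$-measurable integer $\ell\ge1$ and a stopping time $\rho\ge s$, neither depending on $P$, with two properties.

1. If $s\le n<\rho$, every bet that the strategy would place after $X_1,\dots,X_n$ and at most $\ell$ arbitrary further observations is $\ell^{-3}$-close to $\phi_{s+1}$.
2. $Q_P(\rho<\infty\mid\mathcal F_s)\le1/\ell$ for every $P\in\mathcal P$.

Every strategy has the trivial certificate $(1,s)$. A constant bet has $(\ell,\infty)$ for every $\ell$. Section 4.2 gives certificates for mixtures and gradient methods.

For a bet $\phi$, let $F_\phi$ be the law of $\log\phi(X)$ under $\phi P$, with any missing mass placed at $+\infty$. A law is *non-arithmetic* if it is not supported on $h\mathbb Z$ for any $h>0$.

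**Definition 2.2 (Regular null law).** Equip a strategy with certificates $(\ell_s,\rho_s)$, where $\ell_s\le\sqrt s$ for $s\ge1$. A law $P\in\mathcal P$ is *regular* if, $Q_P$-almost surely:

1. $\int\phi_t\,dP=1$ for all $t$;
2. $\ell_s\to\infty$;
3. $F_\infty=F_{\phi_\infty}$ is non-arithmetic with finite mean, where $\phi_\infty=\lim_t\phi_t$.

The limit exists by the second condition. Indeed, $Q(\rho_s<\infty)\to0$, so almost surely $\rho_s=\infty$ for infinitely many $s$. For each such $s$, all later bets are $\ell_s^{-3}$-close to $\phi_{s+1}$, and so is their limit. The mean of $F_\infty$ is a Kullback–Leibler divergence and is positive.

We use the following facts from renewal theory (Feller, 1971, Chapters XI, XII and XVIII; Siegmund, 1985, Chapter VIII). Let $G$ be non-arithmetic, with either a finite mean $\mu>0$, or mean zero and finite variance. The first strictly positive value $H$ of a $G$-random walk is integrable and non-arithmetic. Let $N_r$ be the first time that the walk reaches $[r,\infty)$. As $r\to\infty$, the overshoot at $N_r$ converges in law to a variable $R_\infty$ with density $\mathbb P(H>y)/\mathbb EH$ on $(0,\infty)$. If $\mu>0$, then $\mathbb EN_r<\infty$ and $\mathbb EN_{r+a}-\mathbb EN_r\to a/\mu$. Put

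$$C(G)=\mathbb E e^{-R_\infty}\in(0,1).$$

For a constant bet $\phi$ and a regular $P$, identity (1) gives

$$P(\exists n:M_n\ge T)\sim C(F_\phi)/T\qquad(T\to\infty).\tag{2}$$

Thus the best constant threshold for a statistician who knows $P$ is asymptotic to $C(F_\phi)/\alpha$.

## 3 Rejection Thresholds Learned from the Data

Throughout, let

$$\psi(y)=(1-e^{-y})_+,\qquad \Delta(h,h')=\min\{h,\,h',\,|h-h'|\},$$

with $\psi(\infty)=1$ and $|\infty-\infty|=0$. By (1), Ville's test leaves unused the fraction $\mathbb E_Q\psi(R)$ of its level, where $R$ is the overshoot of $Z$. We set $R=\infty$ if there is no crossing.

### 3.1 A Closed-Form Threshold

An increasing random walk with two possible step sizes cannot always land exactly on a boundary. The next lemma makes this quantitative.

**Lemma 3.1 (Uniform lower bound on overshoot).** *Let $H_1,H_2,\dots$ be i.i.d. in $(0,\infty]$, and let $\gamma=\mathbb E\psi(\Delta(H_1,H_2))$. For $b>0$, let $N$ be the first $n$ with $H_1+\dots+H_n\ge b$, and let $R$ be the overshoot. Then, for every $j\ge1$,*

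$$\mathbb E[\psi(R);\,N\le j+1]\ge\frac\gamma4\,\mathbb P(N\le j).$$

*In particular, $\mathbb E\psi(R)\ge\gamma/4$ for every $b>0$.*

*Proof.* Condition on the first $n$ steps, with $N>n$. Let $r$ be the remaining distance and $p=\mathbb P(H_1\ge r)$. A next step $h\ge r$ overshoots by $h-r$. A next step $h<r$, followed by a step of size at least $r$, overshoots by at least $h$.

Set $g(h)=\psi(h)$ for $h<r$ and $g(h)=\psi(h-r)$ otherwise. The conditional mean of $\psi(R)\mathbf 1\{N\le n+2\}$ is then at least $p\,\mathbb Eg(H_1)$.

If $h\le h'$, then either $h<r$ and $g(h)=\psi(h)$, or $h\ge r$ and $g(h')\ge\psi(h'-h)$. Hence $2\,\mathbb Eg(H_1)\ge\gamma$, and

$$\mathbb E[\psi(R);\,n<N\le n+2]\ge\tfrac\gamma2\,\mathbb P(N=n+1).$$

Sum over $0\le n<j$. Each value of $N$ is counted at most twice on the left. ∎

A *record* is a time $n\ge1$ with $M_n>\max_{0\le t<n}M_t$. Let $H_i$ be the increase in the running maximum of $Z$ at the $i$th record.

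**Theorem 3.2 (Closed-form improvement).** *Let $M$ be a product of i.i.d. e-values, and let $U=\psi(\Delta(H_1,H_2))/8$. Consider the test that rejects when $M_n\ge1/\alpha$, and also at any record, from the fourth onward, at which*

$$M_n\ge\frac1{\alpha(1+U)}.$$

*For every $\alpha\in(0,1)$, its type-I error is at most $\alpha$.*

The proof is in Appendix A.1. The variable $U$ is an unbiased estimate, under $Q$, of half the slack guaranteed by Lemma 3.1. The theorem shows that Ville's product test is inadmissible at every level, but it recovers only part of the overshoot.

### 3.2 An Asymptotically Exact Threshold

Now take any strategy. Fix a time $s\ge0$, a certificate $(\ell,\rho)$ at $s$, and an $\mathcal F_s$-measurable window width $K$, positive whenever $\ell\ge4$. Set

$$\delta=\ell^{-3},\quad \kappa=2\ell^{-2},\quad m=3\ell^2,\quad k=\lfloor\ell^{1/3}\rfloor,\quad \varepsilon=\frac{2\sqrt{\log\ell}}{\ell},$$

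and let $Y_t=\log\phi_{s+1}(X_t)$ for $t>s$. We compute two statistics from $Y_{s+1},\dots,Y_{s+m}$. These observations still contribute to the wealth.

**A cap on the correction.** For a block $(y_1,\dots,y_\ell)$, find the first partial sum exceeding $-\kappa$. The *height* of the block is this sum if it exists and is at most $K$, and is zero otherwise. Split the first $2\ell^2$ values into consecutive blocks of length $\ell$, with heights $h_1,\dots,h_{2\ell}$. Put

$$\Gamma=\sum_{i=1}^{\ell}\psi\big(\Delta(h_{2i-1},h_{2i})-2\kappa\big).$$

**An estimate of the overshoot.** Let $\widehat F$ be the empirical law of the last $\ell^2$ values. For a law $G$ and $x\le z$, define

$$\Pi_G(x,z)=\sum_{j=1}^kG^{\otimes j}\big\{y\in\mathbb R^j:\ y_1+\dots+y_i<x\text{ for }1\le i<j,\ \ y_1+\dots+y_j\ge z\big\}.$$

This is the probability that a $G$-walk reaches $x$ within $k$ steps and lands in $[z,\infty)$. Put

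$$\widehat d(r)=\int_0^\infty e^{-y}\Big(\Pi_{\widehat F}(r-\kappa,\ r+y+\kappa)-3k^2\varepsilon\Big)_+dy.$$

> **Algorithm 1 (Self-calibrating test).**
>
> 1. Run Ville's test through time $\nu=\inf\{n\ge s:Z_n\ge b-3K\}$.
> 2. Let $A=\{\ell\ge4,\ \tau_V>s,\ s+m\le\nu<\rho,\ Z_\nu\le b-2K\}$. Outside $A$, set $\xi=0$. On $A$, let $\xi$ be the largest element of $\{0,K/\ell,2K/\ell,\dots,K\}$ such that
> $$\psi(\xi)\le\min\big\{\Gamma,\ (1-1/\ell)\,\widehat d(b-\xi-Z_\nu)\big\}.\tag{3}$$
> 3. After time $\nu$, reject when $M_n\ge T_\alpha:=e^{-\xi}/\alpha$.

Write $\tau^\star$ for the rejection time. The algorithm does not involve $P$.

**Theorem 3.3 (Finite-sample validity and domination).** *For every null class, strategy, level $\alpha$ and choice of $(s,\ell,\rho,K)$ as above, $\tau^\star\le\tau_V$ on every path, and*

$$\sup_{P\in\mathcal P}P(\tau^\star<\infty)\le\alpha.$$

*Proof sketch.* By (1), we need $\mathbb E_Qe^{\xi-R}\le1$, where $R$ is now the overshoot of the threshold in use. If $\widehat F$ is accurate, the second term in (3) leaves a fraction $1/\ell$ of the slack unspent. A perturbed form of Lemma 3.1 bounds the slack below by $\gamma_\ell/(4\ell)$, where $\gamma_\ell$ is the mean of one summand of $\Gamma$. If $\widehat F$ is inaccurate, the cap bounds the expected damage by $2e\ell^{-6}\gamma_\ell$. Both quantities are linear in the unknown $\gamma_\ell$, so the reserve covers the damage however small $\gamma_\ell$ is. See Appendix A.2.

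**Theorem 3.4 (Asymptotically exact size).** *Run Algorithm 1 with $s=\lceil\sqrt b\,\rceil$, $(\ell,\rho)=(\ell_s,\rho_s)$ and $K=\log\ell$. For every regular $P$, as $\alpha\to0$,*

$$\alpha T_\alpha\to C(F_\infty)\ \text{ in $Q_P$-probability},\qquad \frac{P(\tau^\star<\infty)}{\alpha}\to1.$$

*In contrast, $P(\tau_V<\infty)/\alpha\to\mathbb E_QC(F_\infty)<1$.*

The proof is in Appendix A.3. As soon as $\mathcal P$ contains one regular law, Ville's test is therefore strictly dominated at all small levels.

### 3.3 The Role of the I.I.D. Assumption

**Proposition 3.5.** *Consider nonrandomized sequential tests based on e-values $X_1,X_2,\dots$, with $M_n=X_1\cdots X_n$.*

*(a) If a test has level $\alpha$ for all independent e-values, it cannot reject on a sequence in $[1,\infty)^n$ whose product is below $1/\alpha$.*

*(b) If a test has level $\alpha$ for all conditional e-values and never rejects later than $\tau_V$, it equals Ville's test.*

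The proof is in Appendix A.4. Part (b) is an instance of the admissibility principle of Ramdas et al. (2020). Part (a) shows that, under independence alone, a positive data-driven threshold gains nothing at any law supported on $\{0\}\cup[1,\infty)$. Many such laws are regular.

## 4 Applications of the Self-Calibrating Threshold

The proofs for this section are in Appendix A.5.

### 4.1 Fixed Bets

For a constant bet $\phi$, the data are i.i.d. from $\phi P$ under $Q$. Let $\mu$ be the mean of $F_\phi$. Let $N^*$ be the infimum of $\mathbb E_Q\tau$ over all stopping times with $P(\tau<\infty)\le\alpha$. These competitors know both laws and need be valid only under $P$.

**Theorem 4.1 (Matching the optimal test).** *Let $\phi>0$ be a constant bet, with certificates $(\lfloor\sqrt s\rfloor,\infty)$. For every regular $P$, the test of Theorem 3.4 satisfies, as $\alpha\to0$,*

$$\mathbb E_Q\tau^\star=N^*+o(1),\qquad\text{whereas}\qquad \mathbb E_Q\tau_V=N^*+\frac{\log(1/C(F_\phi))}{\mu}+o(1).$$

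Here the test sees only the numbers $\phi(X_t)$, and it is valid for all i.i.d. e-values. By (2), no structural class containing $P$, Lipschitz or otherwise, permits a constant threshold asymptotically below the one it learns.

For the Gaussian likelihood ratio $\exp(\theta X-\theta^2/2)$, the constant is $2\theta^{-2}\exp\{-2\sum_{n\ge1}n^{-1}\Phi(-\theta\sqrt n/2)\}$ (Siegmund, 1985). The limiting thresholds are about $0.56/\alpha$ at $\theta=1$ and $0.32/\alpha$ at $\theta=2$.

The correction can also be learned at a fixed level when the bets are small.

**Theorem 4.2 (Fixed level).** *Fix $\alpha$, and let $\mathcal P$ consist of all laws on $[0,\infty)$ with mean at most one. Use the bet $1-\lambda+\lambda x$, with $s=0$, $\ell=\lfloor\lambda^{-2/3}\rfloor$, $\rho=\infty$ and $K=\lambda\log\ell$.*

*Suppose that under $P$ the law $G$ of $X-1$ is bounded and non-arithmetic, with mean zero and variance $\sigma^2$. Let $\beta=\mathbb ER_\infty$ for this $G$. As $\lambda\to0$, we have $\xi/\lambda\to\beta$ in $Q$-probability, and*

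$$\begin{aligned}
P(\tau^\star<\infty)&=\alpha\,(1-o(\lambda)),&\qquad \mathbb E_Q\tau^\star&=N^*+o(1/\lambda),\\
P(\tau_V<\infty)&=\alpha\,(1-\beta\lambda+o(\lambda)),&\qquad \mathbb E_Q\tau_V&=N^*+\frac{2\beta}{\sigma^2\lambda}+o(1/\lambda).
\end{aligned}$$

The shift $\beta\lambda$ is the boundary correction of Siegmund (1979). Here it is obtained without a model and with a finite-sample guarantee.

### 4.2 Mixtures and Online Betting

Let $\phi^\lambda(x)=1-\lambda+\lambda x$, and let $\pi$ be an atomless probability law on $(0,1)$. The universal portfolio (Cover, 1991; Orabona and Jun, 2024) tests whether nonnegative data have mean at most one, using

$$M_n=\int\prod_{t\le n}\phi^\lambda(X_t)\,\pi(d\lambda).$$

**Theorem 4.3 (Universal portfolio).** *This strategy has explicit certificates under which every nondegenerate $P$ with $\mathbb E_PX=1$ and $\mathbb E_P[X\log_+X]<\infty$ is regular. Hence the test of Theorem 3.4 has level $\alpha$ for all i.i.d. nonnegative data with mean at most one. It never rejects later than the portfolio test, and its size is $(1-o(1))\alpha$ under every such $P$.*

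For a second example, let $f$ map observations into the unit ball of a separable Hilbert space, and take the null $\int f\,dP=0$. This includes kernel two-sample nulls for paired observations. Consider the bets $\phi_t=1+\langle w_{t-1},f\rangle$, where $w_0=0$ and

$$w_t=\operatorname{proj}_{\{\|w\|\le1/2\}}\Big(w_{t-1}+\eta_t\frac{f(X_t)}{\phi_t(X_t)}\Big).$$

**Proposition 4.4 (Gradient ascent).** *If the step sizes $\eta_t>0$ are deterministic and square summable, this strategy has certificates with $\ell_s\to\infty$. Theorem 3.4 then applies to every null law for which $F_\infty$ is almost surely non-arithmetic.*

## 5 Discussion

For i.i.d. data and stable bets, the overshoot lost by Ville's inequality can be recovered without structural information about the null and without delaying any rejection.

Validity and domination hold in finite samples, but exactness is asymptotic and pointwise in $P$. The sample-size comparisons concern the implied alternative. The constants in Algorithm 1 were chosen to keep the proofs short, and it needs very long paths before it lowers the threshold. We report no numerical experiments. Theorem 3.2 acts after only four records, but lowers the threshold by at most one ninth. A rule that recovers most of the overshoot on short paths remains open.

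## References

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.

Blier-Wong, C. and Wang, R. (2024). Improved thresholds for e-values. arXiv:2408.11307.

Chow, Y. S., Robbins, H. and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

Clerico, E. (2024). On the optimality of coin-betting for mean estimation. arXiv:2412.02640.

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance* 1.

de la Peña, V. H., Klass, M. J., de la Peña, V. K., Ly, A., Neishloss, L. and Lin, F. (2026). The exact Ville identity with applications to e-values. arXiv:2607.04620.

Ding, Y., Wei, L., Zhu, X. and Dai, W. (2026). Reference-null calibrated thresholds for e-processes with applications to conformal martingales. arXiv:2609.32678.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

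Fischer, L. and Ramdas, A. (2024). Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. arXiv:2410.16076.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* 41.

Lorden, G. and Pollak, M. (2005). Nonanticipating estimation applied to sequential analysis and changepoint detection. *Ann. Statist.* 33.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Müller, H.-H. and Schäfer, H. (2001). Adaptive group sequential designs for clinical trials. *Biometrics* 57.

Orabona, F. (2026). Leave-one-out testing by betting. arXiv:2612.40567.

Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inform. Theory* 70.

Ramdas, A., Grünwald, P., Vovk, V. and Shafer, G. (2023). Game-theoretic statistics and safe anytime-valid inference. *Statist. Sci.* 38.

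Ramdas, A. and Manole, T. (2026). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. *Statist. Sci.*

Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.

Shafer, G. (2021). Testing by betting. *JRSS A* 184.

Shen, J., Liu, H., Zeng, Q., Poon, M., Yang, W., Zhang, Q. and Zhuang, W. (2026). Improved e-value thresholds with applications to multiple and sequential testing. arXiv:2610.11186.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11.

Siegmund, D. (1985). *Sequential Analysis*. Springer.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49.

Woodroofe, M. (1982). *Nonlinear Renewal Theory in Sequential Analysis*. SIAM.

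## Appendix A. Proofs

Unless marked otherwise, expectations are taken under $Q$.

### A.1 Proof of Theorem 3.2

Set $H_i=\infty$ at the first record that fails to occur, and continue the sequence with independent copies. Then the $H_i$ are i.i.d. under $Q$. Define $N$ and $\gamma$ as in Lemma 3.1, so that $\mathbb EU=\gamma/8$.

For $j\in\{2,3\}$, let $\tau_j$ be the test that uses $1/\alpha$ at the first $j$ records and $1/(\alpha(1+U))$ at later records. The stated test is $\tau_3$, and $\tau_2\le\tau_3$. It suffices to show that one of the two has size at most $\alpha$ under the given law.

By (1) and Lemma 3.1, the event $\{N\le j\}$ contributes at most $Q(N\le j)-\frac\gamma4Q(N\le j-1)$ to $P(\tau_j<\infty)/\alpha$.

On $\{N>j\}$, condition on $H_1,\dots,H_j$, and let $R'$ be the overshoot of the lowered threshold at $\tau_j$. If the remaining distance is positive, Lemma 3.1 gives $\mathbb Ee^{-R'}\le1-\gamma/4$. Otherwise $R'\ge H_{j+1}$, and $\mathbb Ee^{-R'}\le1-\gamma$. So this event contributes at most $(1-\gamma/4)Q(N>j)+\mathbb EU$. Adding the two contributions,

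$$\frac{P(\tau_j<\infty)}\alpha\le1-\frac\gamma4\,Q(N\ne j)+\frac\gamma8.$$

For at least one $j\in\{2,3\}$ we have $Q(N\ne j)\ge1/2$. ∎

### A.2 Proof of Theorem 3.3

Domination holds because $\xi\ge0$. Fix $P$ and write $\tau=\tau^\star$. The log-threshold at time $n$ is $b_n=b-\xi\mathbf 1\{n>\nu\}$, which is predictable. Let $R=Z_\tau-b_\tau$, with $R=\infty$ if $\tau=\infty$. On $A$ we have $\tau>\nu$, and outside $A$ we have $\xi=0$. Hence (1) gives

$$P(\tau<\infty)=\alpha\,\mathbb Ee^{\xi-R}.\tag{4}$$

Condition on $\mathcal F_s$ for the rest of the proof. We may assume that the process is alive at $s$, that $\tau>s$ and that $\ell\ge4$, since otherwise $\xi=0$. Put $F=F_{\phi_{s+1}}$, and note that $(\ell+2)\delta\le\kappa$. The certificate gives two comparisons.

- **(L)** Let $n\ge s$ be a stopping time. Suppose that the process is alive at $n$ and that $n<\rho$. Then the next $\ell+1$ bets are surely $\delta$-close to $\phi_{s+1}$. For $j\le\ell$, the conditional law of $(Y_{n+1},\dots,Y_{n+j})$ on $\mathbb R^j$ is therefore at least $e^{-j\delta}F^{\otimes j}$. Also, $Z_{n+j}-Z_n$ is within $j\delta$ of $Y_{n+1}+\dots+Y_{n+j}$.
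- **(U)** Restricted to $\{\rho\ge s+m\}$ and survival until $s+m$, the law of $(Y_{s+1},\dots,Y_{s+m})$ is at most $e^{m\delta}F^{\otimes m}\le eF^{\otimes m}$.

Let $h,h'$ be the heights of two independent blocks with law $F^{\otimes\ell}$. Let $\gamma_\ell$ be the mean of $\psi(\Delta(h,h')-2\kappa)$.

**Lemma A.1.** $\mathbb E\psi(R)\ge\gamma_\ell/(4\ell)$.

*Proof.* Fix $n\ge s$ and condition on $\mathcal F_n$, with the process alive and $n<\min\{\tau,\rho\}$. Set

$$r=b_{n+1}-Z_n>0,\qquad B=\{x:\log\phi_{n+1}(x)\ge r\},\qquad p=\int_B\phi_{n+1}\,dP=Q(\tau=n+1\mid\mathcal F_n).$$

Define $g(h)=\psi(h-\kappa)$ if $h<r-\kappa$, and $g(h)=\psi(h-r-\kappa)$ otherwise. Suppose $h\le h'$. If $h<r-\kappa$, then $g(h)=\psi(h-\kappa)$. If not, then $g(h')\ge\psi(h'-h-2\kappa)$. In either case $g(h)+g(h')\ge\psi(\Delta(h,h')-2\kappa)$. So the mean of $g(h)$ under $F^{\otimes\ell}$ is at least $\gamma_\ell/2$.

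Suppose that $Y_{n+1},\dots,Y_{n+J}$, with $J\le\ell$, determine at their last step a height $h$ with $g(h)>0$. Then $\kappa<h\le K$, and all earlier partial sums are at most $-\kappa$. There are two cases.

*Case 1: $h>r+\kappa$.* Before $\nu$ we have $r>3K$, so here $n\ge\nu$ and the threshold no longer changes. By (L), the path first crosses it at time $n+J$, with $R\ge h-r-\kappa$.

*Case 2: $h<r-\kappa$.* Through time $n+J$, the path stays below $Z_n+h+\kappa$. If $n\ge\nu$, this is below the threshold. If $n<\nu$, it is below $b-3K+2K$, and hence below every threshold that the algorithm can select. Thus $\tau>n+J$.

Given these $J$ observations, $X_{n+J+1}$ lies in $B$ with probability at least $e^{-2\delta}p$. The corresponding increment is at least $r-2\delta$, so

$$Z_{n+J+1}\ge b_{n+1}+h-(\ell+2)\delta.$$

Thresholds never increase. Therefore $\tau=n+J+1$ and $R\ge h-\kappa$.

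In both cases $\psi(R)\ge g(h)$. Using (L) and $p\le1$, we obtain

$$\mathbb E[\psi(R);\ \tau\le n+\ell+1\mid\mathcal F_n]\ge e^{-\kappa}p\,\gamma_\ell/2.$$

Take expectations and sum over $n$. Each value of $\tau$ is counted at most $\ell+1$ times on the left. With $c=e^{-\kappa}\gamma_\ell/(2\ell+2)\le1$, this gives

$$\mathbb E[\psi(R);\tau<\infty]\ge c\,Q(\tau<\infty,\ \tau\le\rho)\ge c\,\big(Q(\tau<\infty)-1/\ell\big).$$

Since $\psi(R)=1$ on $\{\tau=\infty\}$, we get $\mathbb E\psi(R)\ge c(1-1/\ell)$. Finally, $e^{-\kappa}(\ell-1)/(\ell+1)\ge1/2$ for $\ell\ge4$. ∎

We now finish the proof of the theorem. Let $W$ be the event that the distribution functions of $\widehat F$ and $F$ differ by at most $\varepsilon$ everywhere. Under $F^{\otimes m}$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of $W^c$ by $2e^{-2\ell^2\varepsilon^2}=2\ell^{-8}$. Under the same law, $\Gamma$ is independent of $W$ and has mean $\ell\gamma_\ell$. So (U) gives

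$$Q(A\setminus W)\le2e\ell^{-8},\qquad \mathbb E[\Gamma;A\setminus W]\le2e\ell^{-7}\gamma_\ell.\tag{5}$$

Each set in the definition of $\Pi$ is convex, so its one-dimensional sections are intervals. On $W$, replacing one factor $F$ by $\widehat F$ therefore changes its measure by at most $2\varepsilon$. Summing over the factors and over $j\le k$,

$$|\Pi_{\widehat F}(x,z)-\Pi_F(x,z)|\le k(k+1)\varepsilon\qquad\text{for all }x\le z.\tag{6}$$

On $A$, put $r=b-\xi-Z_\nu\in[K,3K]$, $D=\mathbb E[\psi(R)\mid\mathcal F_\nu]$ and $u=\psi(\xi)$. On $A\cap W$, comparison (L) at time $\nu$ and (6) give, for all $y\ge0$,

$$Q(R\ge y\mid\mathcal F_\nu)\ge e^{-k\delta}\,\Pi_F(r-\kappa,r+y+\kappa)\ge\Pi_{\widehat F}(r-\kappa,r+y+\kappa)-3k^2\varepsilon.$$

Integrating against $e^{-y}dy$ shows that $D\ge\widehat d(r)$. By (3), $u\le(1-1/\ell)D$. Consequently

$$\mathbb E[e^{\xi-R}\mid\mathcal F_\nu]=\frac{1-D}{1-u}\le1-\frac D\ell\qquad\text{on }A\cap W.$$

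On $A\setminus W$ we still have $u\le1-1/\ell$ and $u\le\Gamma$. There the same ratio is at most $1-D+\ell\Gamma$. Outside $A$, we have $e^{\xi-R}=1-\psi(R)$. Combining the three cases with Lemma A.1 and (5),

$$\mathbb Ee^{\xi-R}\le1-\frac{\mathbb E\psi(R)}\ell+\ell\,\mathbb E[\Gamma;A\setminus W]\le1-\gamma_\ell\Big(\frac1{4\ell^2}-\frac{2e}{\ell^6}\Big)\le1.$$

The theorem follows from (4). ∎

### A.3 Proof of Theorem 3.4

Fix a law $G$ as in the renewal facts of Section 2. Consider a deterministic sequence of parameters with $\ell\to\infty$, a scale $a\in(0,1]$ with $\kappa/a\to0$, and $K=a\log\ell$. Say that random paths $(z_1,\dots,z_k)$ *track* $G$ if they can be coupled with a $G$-walk $(S_i)$ so that $\max_{i\le k}|z_i/a-S_i|\to0$ in probability.

**Lemma A.2.**

*(i) If $z$ tracks $G$ and $r\in[K/2,3K]$, then $z$ reaches $r$ within $k$ steps with probability tending to one. Its overshoot, divided by $a$, converges in law to $R_\infty$.*

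*(ii) Suppose that the $F$-walk tracks $G$ and that (6) holds. Then for each $y\ge0$, uniformly over $r\in[K,3K]$,*

$$\big(\Pi_{\widehat F}(r-\kappa,r+ay+\kappa)-3k^2\varepsilon\big)_+\to\mathbb P(R_\infty>y).$$

*(iii) If the $F$-walk tracks $G$, then $\Gamma/a\to\infty$ in probability under $F^{\otimes m}$.*

*Proof.* (i) Choose $\eta\to0$ so that the coupling error is at most $\eta$ with probability tending to one. Let $N$ be the first time that $S$ reaches $r/a-\eta$. Since $(r/a)^2/k\to0$, the law of large numbers or Donsker's theorem gives $\mathbb P(N\le k)\to1$. Since $r/a\to\infty$, the variable $S_N-r/a$ converges in law to $R_\infty$, which is almost surely positive. So with probability tending to one, $z$ first reaches $r$ exactly at time $N$. Its scaled overshoot is then within $\eta$ of $S_N-r/a$.

(ii) Apply (i) at level $r-\kappa$, along an arbitrary sequence of values of $r$. Then use (6), the limits $\kappa/a\to0$ and $k^2\varepsilon\to0$, and the continuity of the law of $R_\infty$.

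(iii) The ladder height of $G$ is non-arithmetic, hence nondegenerate. So there are two finite sequences of support points of $G$ with nonpositive proper partial sums and different positive totals. Deleting the longest prefix of sum zero makes all proper partial sums strictly negative.

Take small open neighborhoods of these two sequences. For some $c>0$, their proper partial sums are below $-c$, their totals lie in $(c,1/c)$, and totals from the two neighborhoods differ by more than $c$.

The law $F$, rescaled by $1/a$, converges weakly to $G$. Hence a pair of rescaled blocks begins in these neighborhoods with probability bounded away from zero. Eventually such a pair adds at least $\psi(ca/2)\ge a\psi(c/2)$ to $\Gamma$. There are $\ell\to\infty$ independent pairs. ∎

**Step 1: $Q(A)\to1$.** Fix $t$, and write $F_t=F_{\phi_{t+1}}$ and $\delta_t=\ell_t^{-3}$. Consider the event that $\rho_t=\infty$, that $F_t$ has finite mean, and that $F_t((2\delta_t,\infty))>0$. By regularity, its probability tends to one as $t\to\infty$. It therefore suffices to work on this event.

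Condition on $\mathcal F_t$, and replace all bets placed after $\rho_t$ by $\phi_{t+1}$. This changes neither the path nor its law on $\{\rho_t=\infty\}$. Each increment of $Z$ after time $t$ is now within $\delta_t\le1$ of a variable $Y'$ whose conditional law lies between $e^{-1}F_t$ and $eF_t$.

From any point of a unit interval, $Z$ rises by more than $2$ in $\lceil2/\delta_t\rceil$ steps with probability bounded below. Since $1/M$ is a $Q$-supermartingale, it then never falls by $1$ with probability at least $1-e^{-1}$. Hence the expected number of future visits to any unit interval is bounded by a constant $B_t$. Ville's inequality for $1/M$ also gives $\inf_nZ_n>-\infty$. It follows that $Z_n\to\infty$, so $\nu<\infty$.

The positive parts of the increments between times $t$ and $4s$ have total mean $O(\sqrt b)$. Thus $\max_{n\le4s}Z_n<b/2$ with probability tending to one. Since $m\le3s$ and $K=O(\log b)$, this gives $\tau_V>s$ and $\nu>s+m$.

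It remains to exclude a jump from below $x=b-3K$ to above $x+K$. If $Y'=y$, such a jump requires $y>K-1$ and a starting point in $(x-y-1,x)$. Given $\mathcal F_s$, on $\{K\ge K_0\}$ with $K_0\ge1$, the expected number of such jumps is at most

$$eB_t\int_{y>K_0-1}(y+2)\,F_t(dy).$$

This tends to zero as $K_0\to\infty$. Under the original law, $K\to\infty$ almost surely and $Q(\rho=\infty)\to1$. Hence $Q(A)\to1$.

**Step 2: the limiting threshold.** By Step 1 and (5), the event $A\cap W\cap\{\rho=\infty\}$ has probability tending to one. From any sequence $\alpha\to0$, extract a subsequence along which it almost surely holds eventually. Fix such an outcome, and regard $\phi_\infty$ as a fixed function. Put $C=C(F_\infty)$.

The bets $\phi_{s+1}$ and $\phi_\infty$ are $\delta$-close. So $k$ draws from $\phi_{s+1}P$ can be coupled to agree with $k$ draws from $\phi_\infty P$ with probability at least $e^{-k\delta}$. When they agree, the corresponding partial sums differ by at most $k\delta$. Thus the $F$-walk tracks $F_\infty$, with $a=1$. By (L), the same argument with $2\delta$ applies to the conditional law of $(Z_{\nu+i}-Z_\nu)_{i\le k}$ given $\mathcal F_\nu$.

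Lemma A.2 and dominated convergence now give

$$\sup_{K\le r\le3K}|\widehat d(r)-(1-C)|\to0,\qquad \mathbb E[e^{-R}\mid\mathcal F_\nu]\to C,\qquad F^{\otimes m}(\Gamma<1)\to0.$$

The original sequence was arbitrary, so these limits hold in $Q$-probability. By (U), $Q(\Gamma<1,A)\to0$. The grid in (3) has mesh tending to zero and length tending to infinity. Hence $\xi\to\log(1/C)$ in probability.

It follows that $\mathbf 1_A\,e^\xi\,\mathbb E[e^{-R}\mid\mathcal F_\nu]\to1$ in probability. Fatou's lemma and (4) give $\liminf P(\tau^\star<\infty)/\alpha\ge1$, and Theorem 3.3 gives the matching upper bound. For Ville's test, repeat the argument with $\xi=0$ and use bounded convergence. ∎

### A.4 Proof of Proposition 3.5

(a) Let the $X_t$ be independent, with $X_t=x_t$ with probability $1/x_t$ and $X_t=0$ otherwise. The sequence $(x_1,\dots,x_n)$ then has probability $1/\prod_tx_t>\alpha$.

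(b) Suppose that the test rejects on $(x_1,\dots,x_n)$, although all partial products are below $1/\alpha$. We build a null under which its size exceeds $\alpha$.

While the data follow this sequence with wealth $w>0$, draw $X_t$ from a mean-one law on $\{0,x_t,1/(\alpha w)\}$ with an atom at $x_t$. If $w=0$, use any mean-one law with that atom. If the data deviate, set all later values to one. If they complete the sequence with $w>0$, draw one more value from the mean-one law on $\{0,1/(\alpha w)\}$. Set all remaining values to one.

The final wealth has mean one and lies in $\{0,1/\alpha\}$, so Ville's test rejects with probability exactly $\alpha$. The given test also rejects when the sequence occurs and the final wealth is zero. This event has positive probability. ∎

### A.5 Proofs for Section 4

*Proof of Theorem 4.1.* Let $N_x$ be the first time that $Z$ reaches $x>0$. We use the optimality of the one-sided sequential probability ratio test: if $P(\tau<\infty)\le P(N_x<\infty)$, then $\mathbb E\tau\ge\mathbb EN_x$ (Chow, Robbins and Siegmund, 1971; see also Fischer and Ramdas, 2024, Section 1).

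Put $C=C(F_\phi)$ and $x=b+\log C$, and fix $\eta>0$. By (2), $P(N_{x-\eta}<\infty)>\alpha$ for small $\alpha$. Thus $N^*\ge\mathbb EN_{x-\eta}$.

By Theorem 3.4 and Step 1 of its proof, with probability tending to one we have $b-\xi\le x+\eta$ and $\nu<N_{x+\eta}$. On this event $\tau^\star\le N_{x+\eta}$. In every case $\tau^\star\le N_b$, and $(N_b-N_{x+\eta})_+$ is stochastically dominated by the integrable variable $N_{\log(1/C)}$. Therefore

$$\mathbb EN_{x-\eta}\le N^*\le\mathbb E\tau^\star\le\mathbb EN_{x+\eta}+o(1).$$

The outer terms differ by $2\eta/\mu+o(1)$. Letting $\eta\to0$ shows that both middle terms equal $\mathbb EN_x+o(1)$. Finally, $\mathbb EN_b-\mathbb EN_x\to\log(1/C)/\mu$. ∎

*Proof of Theorem 4.2.* For small $\lambda$, the increments of $Z$ are bounded by $B\lambda$ for a constant $B$, and $\mu\sim\sigma^2\lambda^2/2$. Since $m\lambda^2\to0$, Kolmogorov's inequality gives $\max_{n\le m}|Z_n|\to0$ in probability. Also $K\to0$ and $K/\lambda\to\infty$. Together with (5), these facts give $Q(A\cap W)\to1$.

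The laws $\phi P$ and $P$ are within $O(\lambda)$ in total variation, and $\lambda^{-1}\log\phi(X)=X-1+O(\lambda)$. Since $k\lambda\to0$, the $F$-walk tracks $G$ at scale $a=\lambda$. Moreover $\kappa/\lambda\to0$, so Lemma A.2 applies.

The integrand of $\widehat d$ vanishes for $y>B\lambda$. Hence $\xi=O(\lambda)$ surely, and on $W$ we have $\widehat d(r)/\lambda\to\beta$ uniformly over $[K,3K]$. Also $\Gamma/\lambda\to\infty$ in probability, and the grid mesh is $o(\lambda)$. Thus $\xi/\lambda\to\beta$ in probability and in mean.

For both tests, $0\le R\le B\lambda$. Lemma A.2(i), applied after time $\nu$, gives $\mathbb ER=\beta\lambda+o(\lambda)$. Expanding (4) yields the two sizes.

Wald's identity gives $\mu\,\mathbb E\tau^\star=b+o(\lambda)$ and $\mu\,\mathbb E\tau_V=b+\beta\lambda+o(\lambda)$. For any level-$\alpha$ stopping time with finite mean under $Q$, Jensen's inequality gives $\alpha\ge\mathbb Ee^{-Z_\tau}\ge e^{-\mu\mathbb E\tau}$. Hence $b/\mu\le N^*\le\mathbb E\tau^\star$, and the sample-size formulas follow. ∎

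*Proof of Theorem 4.3.* Let $\pi_t$ be the probability law proportional to $\prod_{i\le t}\phi^\lambda(X_i)\,\pi(d\lambda)$, and let $\lambda_t$ be its mean. Then $\phi_{t+1}=\phi^{\lambda_t}$. Fix $s$ and put

$$q=\min\{\lambda_s,1-\lambda_s\},\qquad V_t=\int|\lambda-\lambda_s|\,\pi_t(d\lambda),\qquad v(\ell)=(q/2)^{\ell+1}\ell^{-3}.$$

We have $\min\{\lambda,1-\lambda\}(1+x)\le\phi^\lambda(x)\le1+x$. So if $V_t\le q/2$, then $\phi^{\lambda_t}$ is $(2V_t/q)$-close to $\phi^{\lambda_s}$, and $V_{t+1}\le2V_t/q$ whatever the next observation is. By iteration, $V_t\le v(\ell)$ implies the first certificate property at time $t$.

Let $\ell_s$ be the largest $\ell\le\sqrt s$ with $V_s\le v(\ell)/\ell$, and let $\rho_s=\inf\{t\ge s:V_t>v(\ell_s)\}$. Use the trivial certificate if there is no such $\ell$. The process $(M_tV_t)_{t\ge s}$ is a mixture of nonnegative $P$-supermartingales. Optional stopping gives the second property:

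$$Q(\rho_s<\infty\mid\mathcal F_s)=\mathbb E_P[M_{\rho_s}/M_s;\ \rho_s<\infty\mid\mathcal F_s]\le\frac{V_s}{v(\ell_s)}\le\frac1{\ell_s}.$$

Now let $P$ be as in the statement. Under $Q$, one draws $\Lambda\sim\pi$ and then i.i.d. data from $\phi^\Lambda P$. The limiting frequency of $\{X>1\}$ is strictly increasing in $\Lambda$, so the data determine $\Lambda$. By martingale convergence, $\pi_s$ converges weakly to the point mass at $\Lambda\in(0,1)$. Hence $V_s\to0$ while $q$ stays bounded away from zero. This gives $\ell_s\to\infty$ and $\phi_\infty=\phi^\Lambda$.

The moment assumption makes the mean of $F_\infty$ finite. Choose support points $x_1<1<x_2$ of $P$. If $F_{\phi^\lambda}$ is arithmetic, then $\phi^\lambda(x_1)^i\phi^\lambda(x_2)^j=1$ for some positive integers $i,j$. These nonconstant polynomial equations have countably many roots in total, and $\pi$ is atomless. Thus $P$ is regular. ∎

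*Proof of Proposition 4.4.* Put $v_t=\sum_{i>t}\eta_i^2$. Under $Q$, the vector $f(X_t)/\phi_t(X_t)$ has conditional mean $\int f\,dP=0$ and norm at most $2$. Projection is nonexpansive, so $\|w_t-w_s\|^2+4v_t$ is a nonnegative $Q$-supermartingale for $t\ge s$.

Let $\ell$ be the largest positive integer at most $\sqrt s$ with $64\ell^8v_s\le1$, using the trivial certificate if there is none. Let $\rho$ be the first $t\ge s$ with $\|w_t-w_s\|>\ell^{-3}/4$. Ville's inequality gives $Q(\rho<\infty\mid\mathcal F_s)\le64\ell^6v_s\le1/\ell$.

Any $\ell$ further steps move $w$ by at most $2\ell\sqrt{v_s}\le\ell^{-3}/4$. Bets with parameters $w$ and $w'$ are $2\|w-w'\|$-close, so the first certificate property holds. Finally, $\ell\to\infty$ as $s\to\infty$, and all bets are fair and take values in $[1/2,3/2]$. The only remaining regularity condition is that $F_\infty$ be non-arithmetic. ∎
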